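# Networked Smith Predictors Revisited: A Corrected Small Gain Criterion with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtered Smith predictors can be operated over networks that delay each measurement packet individually. For a known scalar plant and a lossless network whose delays vary by at most $n$ samples, Steinberger and Horn stated a small gain criterion with one constant for each of three receiver protocols. This paper shows that the criterion cannot be proved as stated: it is false for the third protocol for every $n\ge1$, and for the second protocol at $n=2$. A corrected criterion is proved for all three protocols by one application of Schur's test. Its constant is the largest eigenvalue of an explicit matrix of order at most $n+1$. This constant is the published one for the first protocol and is best possible for the first and third. For the second, it exceeds the worst-case gain by at most one.

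## I. Introduction

The Smith predictor [1] and its filtered version [2] compensate a constant dead time. In a packet network the delay varies, and packets may overtake each other. A standard approach isolates the resulting measurement error, bounds its $\ell_2$ gain and applies the small gain theorem. Kao and Lincoln [3] did this for arbitrary bounded delays.

Sample-and-hold devices admit sharper bounds, as Mirkin showed in continuous time [4]. Wildhagen et al. [5] expressed the exact discrete-time gain under aperiodic sampling, without transmission delay, through a matrix eigenvalue. Cantoni, Kao and Fabbro [6] gave upper bounds for asynchronous links in continuous time.

The closest work is that of Steinberger and Horn, who included the packet selection rule in the analysis [7] and applied the result to filtered Smith predictors [8]. The subject of the present paper is their main result, [8, Theorem 2], in its arXiv version. Its proof takes two cases from [7] and treats the third by tabulating packet patterns for constant test inputs. The same test inputs are used in the sequel [9]. Such inputs give only lower bounds on a gain, whereas the small gain theorem needs an upper bound.

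For the setting of [8], that is, a known plant and bounded delays without packet loss, the contributions are:

- (a) Parts (b) and (c) of [8, Theorem 2] are disproved by unstable loops that satisfy all their hypotheses.
- (b) Part (a), and corrected versions of parts (b) and (c), are proved together. One counting inequality replaces the search for worst-case patterns.
- (c) The resulting constants are shown to be optimal for protocols $\mathcal P_1$ and $\mathcal P_3$. Optimality is not claimed for $\mathcal P_2$.

The loop transformation comes from [3], [7], [8], and the extremal delay pattern for $\mathcal P_3$ from [8]. The weighted Cauchy–Schwarz argument is Schur's test [10]. No result of [7]–[9] is used in the proofs.

Section II fixes the setting, and Section III shows why the published criterion fails. Section IV states the results, which are proved in the appendices. Section V concludes.

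*Notation:* Transfer functions are real, rational and proper, and $\|G\|_\infty$ is the maximum of $|G|$ on the unit circle. For a sequence, $\|x\|_2$ is the 2-norm and $\|x\|_{2,\kappa}$ is the 2-norm after truncation at time $\kappa$. For a matrix, $\|A\|$ is the spectral norm. The all-ones vector is $\mathbf 1$.

## II. Problem Formulation

Let $\hat P$ be the delay-free plant, $\hat d\ge0$ its dead time and $\tau_{\min}\ge0$ the constant part of the network delay. With reference $r$, disturbance $d$ and received measurement $\hat y$, the loop is

$$
y=\hat Pz^{-\hat d}(u+d),\qquad u=C\,(Vr-Hu-F\hat y), \tag{1}
$$

where $H=\hat P(1-\hat DF)$ and $\hat D=z^{-\hat d-\tau_{\min}}$. Initial conditions are zero, as in [8].

**Assumption 1 (Nominal design).** The filters $V$, $F$ and $H$ are stable, and $F(1)=1$. The controller $C$ internally stabilizes $\hat P$, so that $S=1/(1+C\hat P)$, $T=1-S$, $CS$ and $\hat PS$ are stable.

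The constant network delay is absorbed into the signal $a=z^{-\tau_{\min}}y$.

**Assumption 2 (Packet delays).** Packet $j$ carries $a_j$ and arrives at time $j+\tau_j$, where $\tau_j\in\{0,\dots,n\}$ and $n\ge1$.

The bound $n$ is called $\bar\tau$ in [8]. Packets with $j<0$ carry zero and are given delay zero.

**Definition 1 (Protocols).** The receiver outputs $\hat y_k=a_{s_k}$. If nothing arrives at time $k$, then $s_k=s_{k-1}$. Otherwise $s_k$ is

- (i) under $\mathcal P_1$, the largest index received up to time $k$;
- (ii) under $\mathcal P_2$, the largest index arriving at time $k$;
- (iii) under $\mathcal P_3$, any index arriving at time $k$.

The loop is *finite gain $\ell_2$ stable* if, for some $\Gamma$, all inputs and all $\kappa$,

$$
\|u\|_{2,\kappa}+\|y\|_{2,\kappa}\le\Gamma\big(\|r\|_{2,\kappa}+\|d\|_{2,\kappa}\big).
$$

Put $v=(1-z^{-1})a$. The measurement error $w=a-\hat y$ is then

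$$
w_k=(\Delta v)_k:=\sum_{i=s_k+1}^{k}v_i. \tag{2}
$$

The *worst-case gain* $\alpha^*$ of a protocol is the supremum of the $\ell_2$ operator norm of $\Delta$ over all admissible delays and selections. The nominal loop enters the criteria through

$$
M(z)=F(z)\,T(z)\,\frac{z-1}{z}.
$$

## III. The Published Criterion

### A. Statement

Theorem 2 of [8] assigns to $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$ the gains

$$
\alpha_1=n,\qquad
\alpha_2=\max\left\{\sqrt{\frac{n(14n^2-9n+1)}{6(n+1)}},\,1\right\},\qquad
\alpha_3=\sqrt{\frac{n(14n+1)}{6}}. \tag{3}
$$

It asserts that $\alpha_i\|M\|_\infty<1$ implies finite gain $\ell_2$ stability under $\mathcal P_i$.

### B. Example: an unstable loop that passes the test

Consider $\mathcal P_3$ with $n=1$, $\hat d=\tau_{\min}=0$ and

$$
\hat P=\frac1{z-\theta},\qquad C=c,\qquad F=V=1,\qquad \theta=1.61,\quad c=0.625.
$$

Then $H=0$ and the nominal pole is $\theta-c=0.985$, so Assumption 1 holds. The maximum of $|M|$ is attained at $z=-1$ and equals $2c/1.985=250/397$. Hence

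$$
\alpha_3^2\|M\|_\infty^2=\frac{156250}{157609}<1.
$$

Delay the even packets by one step and the odd packets not at all. Packets $2m$ and $2m+1$ then arrive together. Let the receiver choose packet $2m$, so that $\hat y_{2m+1}=\hat y_{2m+2}=y_{2m}$. For $r=(1,0,0,\dots)$ and $d=0$, one obtains $(y_0,y_1)=(0,c)$ and

$$
\begin{bmatrix}y_{2m+2}\\y_{2m+3}\end{bmatrix}
=\begin{bmatrix}-c&\theta\\-c(1+\theta)&\theta^2\end{bmatrix}
\begin{bmatrix}y_{2m}\\y_{2m+1}\end{bmatrix}.
$$

This matrix has trace $1.9671$ and determinant $\theta c=1.00625$. Its eigenvalues are therefore complex conjugates of modulus greater than one, and $y$ is unbounded.

**Remark 1.** For this pattern, $\Delta$ consists of diagonal blocks $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Such a block stretches the constant vector by $\alpha_3=\sqrt{5/2}$, but its norm is the larger number $(1+\sqrt5)/2$. Examples with arbitrary dead time are given in Theorem 2 below.

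## IV. Stability Analysis Based on the Small Gain Theorem

### A. Corrected stability criterion

For $1\le N\le n+1$, define the symmetric matrix

$$
K_N=\left(\left\lfloor\frac{n+l+m}{N}\right\rfloor\right)_{l,m=0}^{N-1}. \tag{4}
$$

**Theorem 1 (Stability criterion).** Let Assumptions 1 and 2 hold. Let $\gamma$ be the largest eigenvalue of $K_N$, where

- (a) $N=1$ for $\mathcal P_1$, so that $\gamma=n$;
- (b) $N=n$ for $\mathcal P_2$;
- (c) $N=n+1$ for $\mathcal P_3$.

Then $\alpha^*\le\gamma$. If $\gamma\|M\|_\infty<1$, the loop is finite gain $\ell_2$ stable, uniformly over all admissible delays and selections.

*Proof:* See Appendix A.

Part (a) is exactly the published statement, and so is part (b) for $n=1$.

**Remark 2.** As in [5], the Frobenius norm gives closed forms. Both $K_n$ and $K_{n+1}$ have $n(n-1)/2$ entries equal to two. All their other entries equal one, except for a single zero in $K_{n+1}$. In the stability condition, $\gamma$ may therefore be replaced by its upper bound

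$$
\sqrt{n(5n-3)/2}\quad\text{for }\mathcal P_2,\qquad \sqrt{n(5n+1)/2}\quad\text{for }\mathcal P_3.
$$

### B. Sharpness of the constants

**Proposition 1 (Worst-case gains).** Under $\mathcal P_1$, $\alpha^*=\gamma=\alpha_1$. Under $\mathcal P_3$, $\alpha^*=\gamma>\alpha_3$. Under $\mathcal P_2$ with $n\ge2$, $\alpha^*>\alpha_2$ and $\gamma-1\le\alpha^*\le\gamma$.

An underestimated gain does not by itself refute a stability test. The next theorem supplies unstable loops.

**Theorem 2 (Converse).** Let $\tau_{\min}=0$, let $\hat d\ge0$ be arbitrary, and consider either

- (i) $\mathcal P_1$ or $\mathcal P_3$ with any $n\ge1$, and $\beta=\gamma$; or
- (ii) $\mathcal P_2$ with $n=2$, and $\beta=\sqrt{508/117}$.

For every $0<\alpha<\beta$, there is a loop satisfying Assumptions 1 and 2, with $\hat P=1/z$, $F=V=1$ and $\alpha\|M\|_\infty<1$, in which some $r\in\ell_2$ and $d=0$ produce $y\notin\ell_2$.

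*Proof of both statements:* See Appendix B.

Thus no smaller constant can replace $\gamma$ in parts (a) and (c) of Theorem 1. In particular, part (c) of [8, Theorem 2] fails for every $n\ge1$. Part (b) fails at $n=2$, where $\alpha_2^2=13/3=507/117$.

### C. Numerical values

| $n$ | $\alpha_2$ in [8] | $\gamma$ for $\mathcal P_2$ | $\alpha_3$ in [8] | $\gamma$ for $\mathcal P_3$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 1.581 | 1.618 |
| 2 | 2.082 | 2.618 | 3.109 | 3.214 |
| 3 | 3.536 | 4.182 | 4.637 | 4.783 |

The design example in [8] is reported to pass the test for $\mathcal P_1$ with $n=4$, which means $\|M\|_\infty<1/4$. Its reported margin $n=2$ for $\mathcal P_3$ therefore remains valid.

## V. Summary and Outlook

For a known plant and bounded delays without packet loss, the three protocols can be analyzed through a single number: the longest possible gap between instants at which the sample in use is at most $n$ steps old. This gives a short proof of a corrected small gain criterion, with optimal constants for $\mathcal P_1$ and $\mathcal P_3$.

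The optimal constant for $\mathcal P_2$ with $n\ge2$ is not determined here. The extensions to uncertain plants [8, Theorem 3] and to acausal decompositions [9] rest on the same gain computation and should be re-examined.

## Appendix A: Proof of Theorem 1

**Step 1: Fresh instants.** Call $k$ *fresh* if $k-s_k\le n$. An instant at which the receiver adopts an arriving packet is fresh, so $s_k=s_{k-1}$ whenever $k$ is not fresh. Moreover, every interval $[t+1,t+N]$ contains a fresh instant:

- Under $\mathcal P_1$, packet $k-n$ has arrived by time $k$, so every $k$ is fresh.
- Under $\mathcal P_2$, every arrival instant is fresh. If $\tau_t>0$, packet $t$ arrives in $[t+1,t+n]$. If $\tau_t=0$, then $s_t=t$, and $t+1$ is fresh whether or not anything arrives.
- Under $\mathcal P_3$, every arrival instant is fresh, and packet $t+1$ arrives in $[t+1,t+n+1]$.

Let $k-\rho(k)$ be the last fresh instant not after $k$, and let $k+\sigma(k)$ be the first one not before $k$. Both $\rho$ and $\sigma$ take values in $\{0,\dots,N-1\}$.

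**Step 2: A counting inequality.** Let $f_0\le\dots\le f_{N-1}$. For every interval $I$ of $L$ integers,

$$
\sum_{k\in I}f_{\rho(k)}\le\sum_{m=0}^{N-1}\left\lfloor\frac{L+m}{N}\right\rfloor f_m, \tag{5}
$$

and the same holds with $\sigma$ in place of $\rho$.

To see this, suppose first that $L\le N$, and let $t$ be the first fresh instant not before $\min I$. Take $k\in I$. If $k\ge t$, then $\rho(k)\le k-t$. If $k<t$, then $k-\rho(k)$ and $t$ are consecutive fresh instants, so $\rho(k)\le N-(t-k)$. In both cases,

$$
\rho(k)\le(k-t)\bmod N.
$$

These $L$ residues are distinct. The left side of (5) is therefore at most $f_{N-L}+\dots+f_{N-1}$, which is the right side.

For larger $L$, cut off blocks of length $N$. Each contributes at most $f_0+\dots+f_{N-1}$, which is exactly what the right side gains when $L$ grows by $N$. Reversing time gives the statement for $\sigma$.

**Step 3: Schur's test.** The matrix $K_N$ is symmetric, nonnegative and irreducible. By the Perron–Frobenius theorem, $\gamma=\|K_N\|$ and $K_Nf=\gamma f$ for some positive vector $f$. Since the entries of $K_N$ are nondecreasing in the row index, $f_0\le\dots\le f_{N-1}$. For $L=n+l$ with $0\le l<N$, the right side of (5) is thus $\gamma f_l$.

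Write $i\sim k$ if $k-\rho(k)-n<i\le k$. By Step 1, $s_k=s_{k-\rho(k)}\ge k-\rho(k)-n$, so (2) gives

$$
|w_k|\le\sum_{i\sim k}|v_i|.
$$

For fixed $k$, the indices $i\sim k$ form an interval of $n+\rho(k)$ integers. For fixed $i$, the relation says that $k\ge i$ and that $[i+n,k]$ contains no fresh instant. These $k$ form an interval of $n+\sigma(i+n)$ integers. With the weights $p_i=f_{\sigma(i+n)}$ and $q_k=f_{\rho(k)}$, Step 2 yields

$$
\sum_{i:\,i\sim k}p_i\le\gamma q_k,\qquad \sum_{k:\,i\sim k}q_k\le\gamma p_i.
$$

By the Cauchy–Schwarz inequality,

$$
\sum_k w_k^2\le\sum_k\gamma q_k\sum_{i:\,i\sim k}\frac{v_i^2}{p_i}
=\gamma\sum_i\frac{v_i^2}{p_i}\sum_{k:\,i\sim k}q_k\le\gamma^2\sum_i v_i^2.
$$

Hence $\alpha^*\le\gamma$. Since $\Delta$ is causal, $\|w\|_{2,\kappa}\le\gamma\|v\|_{2,\kappa}$ for every $\kappa$.

**Step 4: Closing the loop.** Substituting $\hat y=a-w$ in (1) gives

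$$
\begin{aligned}
u&=CS\,(Vr+Fw)-TF\hat D\,d,\\
y&=z^{-\hat d}\big[\,T(Vr+Fw)+(\hat PS+TH)\,d\,\big].
\end{aligned} \tag{6}
$$

All these transfer functions are stable. In particular, $v=\hat DMw+e$, where $e$ is the output of a fixed stable filter driven by $(r,d)$.

The loop is well posed: the direct feedthrough of $\Delta$ is $0$ or $1$, and that of $\hat DM$ has modulus at most $\|M\|_\infty<1/\gamma\le1$. By Step 3,

$$
\big(1-\gamma\|M\|_\infty\big)\,\|v\|_{2,\kappa}\le\|e\|_{2,\kappa}.
$$

This bounds $v$, then $w$, and by (6) also $u$ and $y$. The constants do not depend on the delays or selections. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

### A. Periodic patterns and proof of Proposition 1

In each pattern below, $k-s_k$ is periodic for large $k$. Let $\Delta_\infty$ be the operator (2) on two-sided sequences obtained by periodic continuation. Suppose that $p\ne0$ and $q=\Delta_\infty p$ have a common period. Applying many periods of $p$ shows that $\alpha^*$ is at least the ratio of the 2-norms of $q$ and $p$ over one period.

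*Protocol $\mathcal P_1$.* Take $\tau_j=n$. Then $p_k=1$ gives $q_k=n$, so $\alpha^*=n$.

*Protocol $\mathcal P_3$.* Put $N=n+1$, take $\tau_j=(n-j)\bmod N$, and select the oldest arriving packet. For $t\equiv n\pmod N$ and $0\le l\le n$, one has $s_{t+l}=t-n$. For $x\in\mathbb R^N$, the input $p_i=x_{(-i)\bmod N}$ therefore gives

$$
q_{t+l}=\sum_{i=1}^{n+l}x_{(-i)\bmod N}=(K_Nx)_l. \tag{7}
$$

Choosing $x=f$ proves $\alpha^*=\gamma$, and also shows that

$$
q_k=\gamma\,p_{n-k}. \tag{8}
$$

The row sums of $K_N$ are $n,\dots,2n$, so $\alpha_3=\|K_N\mathbf 1\|_2/\|\mathbf 1\|_2$. Equality with $\|K_N\|$ would make $\mathbf 1$ an eigenvector of $K_N^{\mathsf T}K_N$. But the first two columns of $K_N$ are $(0,1,\dots,1)^{\mathsf T}$ and $\mathbf 1$, so the first two entries of $K_N^{\mathsf T}K_N\mathbf 1$ differ. Thus $\gamma>\alpha_3$.

*Protocol $\mathcal P_2$, $n\ge2$.* Take $\tau_j=n$ if $n+1$ divides $j$, and $\tau_j=(n-1-j)\bmod(n+1)$ otherwise. Then $s_k$ is as in the preceding pattern, except that $s_k=k$ for $k\equiv n-1\pmod{n+1}$. So (7) holds for $l<n$, while $q_{t+n}=0$. Hence $\alpha^*\ge\|A\|$, where $A$ consists of the first $n$ rows of $K_{n+1}$.

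Here $\alpha_2=\|A\mathbf 1\|_2/\|\mathbf 1\|_2$, and the same comparison of columns gives $\|A\|>\alpha_2$. Deleting the first column of $A$ leaves a matrix that differs from $K_n$ by one on the antidiagonal $l+m=n$ and agrees with it elsewhere. The difference has norm one, so $\|A\|\ge\gamma-1$. ∎

### B. Proof of Theorem 2

The argument adapts the classical interpolation proof that a small gain condition is necessary [11].

**Step 1: Test signals.** Expand a sequence of period $Q$ as $p_k=\sum_{\zeta^Q=1}\tilde p(\zeta)\zeta^k$. In each case of the theorem, there is a real periodic $p\ne0$ such that $q=\Delta_\infty p$ satisfies

$$
|\tilde q(\zeta)|\ge\beta\,|\tilde p(\zeta)|\quad\text{whenever }\zeta^Q=1. \tag{9}
$$

For $\mathcal P_1$, take $p_k=1$. For $\mathcal P_3$, use (8): reversing and shifting a real sequence preserves the moduli of its Fourier coefficients.

For $\mathcal P_2$ with $n=2$, the pattern above has $k-s_k=0,2,3$ at $k=1,2,3$. With $Q=6$, it maps

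$$
(p_1,\dots,p_6)=(5,7,2,-5,-7,-2)\quad\text{to}\quad(q_1,\dots,q_6)=(0,12,14,0,-12,-14).
$$

The coefficient $\tilde p(\zeta)$ vanishes unless $\zeta$ is a primitive sixth root of unity. At those two roots,

$$
\frac{|\tilde q(\zeta)|^2}{|\tilde p(\zeta)|^2}=\frac{|12+14\zeta|^2}{|5+7\zeta+2\zeta^2|^2}=\frac{508}{117}.
$$

**Step 2: Interpolation.** For $\lambda\ge1$, put $v_k=\lambda^kp_k$ on $\mathbb Z$. Then $(\Delta_\infty v)_k=\lambda^kq^\lambda_k$, where $q^\lambda$ has period $Q$ and tends to $q$ as $\lambda\to1$.

For $\lambda$ near one, put $c_\lambda(\zeta)=\tilde p(\zeta)/\tilde q^\lambda(\zeta)$ if $\tilde p(\zeta)\ne0$, and $c_\lambda(\zeta)=0$ otherwise. These data are conjugate symmetric and continuous in $\lambda$. By (9), $|c_1(\zeta)|\le1/\beta<1/\alpha$.

Let $g$ be a real polynomial in $z^{-1}$ with $g(\zeta)=c_1(\zeta)$ at all $Q$-th roots of unity. Let $\mu>\hat d$ be a multiple of $Q$, and put

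$$
G_0=z^{-\mu}g(z)\left(\frac{1+z^{-Q}}2\right)^{\nu}.
$$

Then $G_0(\zeta)=c_1(\zeta)$. On the unit circle, the last factor has modulus at most one and tends to zero uniformly away from the roots $\zeta$ as $\nu\to\infty$. Fix $\nu$ so large that $\|G_0\|_\infty<1/\alpha$.

To create a zero at $z=1$, take $1<\lambda<2$ and

$$
B=\frac{1+b}{2}\cdot\frac{z-1}{z-b},\qquad b=1-(\lambda-1)^2.
$$

Then $\|B\|_\infty=1$, and $B(\lambda\zeta)\to1$ as $\lambda\to1$ for every $\zeta$, including $\zeta=1$. Let $h_\lambda$ be the real polynomial in $z^{-1}$ of degree less than $Q$ for which

$$
G=B\,(G_0+z^{-\mu}h_\lambda)\quad\text{satisfies}\quad G(\lambda\zeta)=c_\lambda(\zeta)\ \text{ for all }\zeta.
$$

The values required of $h_\lambda$ tend to zero, and the nodes $\lambda\zeta$ converge to distinct points. Hence $h_\lambda\to0$. Fix $\lambda>1$ so close to one that $\|G\|_\infty<1/\alpha$. By construction, $v=G\Delta_\infty v$.

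**Step 3: The unstable loop.** The function $T=z^{\hat d+1}G/(z-1)$ is stable and strictly proper. With $\hat P=1/z$, $F=V=1$ and $C=zT/(1-T)$, Assumption 1 holds and $\hat DM=G$. Thus $\alpha\|M\|_\infty<1$.

Let $w^+$ equal $\Delta_\infty v$ for $k\ge0$ and vanish for $k<0$. Put

$$
v^+=Gw^+,\qquad r=w^+-\Delta v^+.
$$

Then $v^+=G(\Delta v^++r)$. By (6), the response $y$ to this reference, with $d=0$, satisfies $(1-z^{-1})y=v^+$.

The difference $v-v^+$ is the response of $G$ to the part of $\Delta_\infty v$ with $k<0$, and so lies in $\ell_2$. Since $r_k=(\Delta_\infty(v-v^+))_k$ for all large $k$, it follows that $r\in\ell_2$. But $v$ grows exponentially, so $v^+\notin\ell_2$ and therefore $y\notin\ell_2$. ∎
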